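# THE JACOBI CONDITION AND QUADRATIC VERIFICATION FUNCTIONS FOR CONVEX POTENTIALS WITH LIPSCHITZ GRADIENT

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Clarke and Zeidan [4] obtained the classical sufficiency theorems, for Lagrangians of class $C^2$, from a verification function that is quadratic in the state. We ask whether this function survives when the Lagrangian contains a convex potential whose gradient is only Lipschitz. The answer is that the Jacobi condition must then be imposed with a margin, and that the least margin which always suffices is the largest squared Gaussian cotype 2 constant of an $n$-dimensional normed space. We compute this constant for $n\le2$ and for all large $n$.

1.1 *The problem.* Let (P) denote the problem of minimizing

$$J(y):=\int_a^b L(t,y(t),\dot y(t))\,dt,\qquad L(t,y,v)=K(t,y,v)-V(t,y),$$

over the $C^1$ arcs $y:[a,b]\to\mathbf R^n$ with prescribed endpoints. Throughout, $K$ is $C^2$, the functions $V$ and $V_y$ are continuous, and $V_y$ is Lipschitz in $y$, uniformly in $t$. We fix a feasible arc $x$, put $p(t)=L_v(t,x(t),\dot x(t))$, and assume the Euler equation and the strengthened Legendre condition:

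(E) $\quad\dot p(t)=L_y(t,x(t),\dot x(t))$ on $[a,b]$;

(L)′ $\quad K_{vv}(t,x(t),\dot x(t))>0$ on $[a,b]$.

A *tube* is a set of points $(t,y,v)$ defined by $|y-x(t)|<\epsilon$. In a *restricted tube* one also requires $|v-\dot x(t)|<\epsilon$. The strengthened Weierstrass condition, assumed only when mentioned, is

(W)′ $\quad L(t,y,w)-L(t,y,v)\ge\langle L_v(t,y,v),w-v\rangle$ for all $w$ and all $(t,y,v)$ in some restricted tube.

A $C^1$ function $W(t,y)$ is a *verification function* on a tube or restricted tube if it satisfies there

$$W_t(t,y)+\langle W_y(t,y),v\rangle-L(t,y,v)\le W_t(t,x)+\langle W_y(t,x),\dot x\rangle-L(t,x,\dot x).\tag{1.1}$$

By integration, $x$ is then a strong or a weak local minimum, respectively.

1.2 *The smooth case.* With all derivatives evaluated along $x$, set

$$A=-K_{vv}^{-1}K_{vy},\qquad B=K_{vv}^{-1},\qquad C=K_{yy}-K_{yv}K_{vv}^{-1}K_{vy}.$$

A point $c>a$ is *conjugate* for the system

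$$\dot u=Au+Bv,\qquad \dot v=Cu-A^*v\tag{1.2}$$

if some nontrivial solution has $u(a)=u(c)=0$. Here $*$ is the transpose. We shall use the following result [4, Corollary to Proposition 5].

*Let $A,B,C$ be continuous, with $B,C$ symmetric and $B>0$. If (1.2) has no conjugate point in $(a,b]$, then some symmetric $C^1$ matrix function $Q$ satisfies*

$$\mathcal R(Q):=\dot Q+QA+A^*Q+QBQ-C<0\quad\text{on }[a,b].$$

When $V=0$, it is shown in [4] that for such a $Q$,

$$W(t,y)=\langle p(t),y\rangle+\tfrac12\langle Q(t)(y-x(t)),y-x(t)\rangle\tag{1.3}$$

is a verification function on a restricted tube, and on a tube if (W)′ holds.

1.3 *The Jacobi condition with a margin.* In our setting the Hessian of $V$ along $x$ is replaced by a set. Let $\Gamma$ consist of all limits $(t,P)$ of sequences $(t_k,V_{yy}(t_k,y_k))$, where $y_k\to x(t)$ and the Hessians exist. This set is compact, and its sections $\Gamma(t)$ are nonempty. For $\kappa>0$ we define

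(J$_\kappa$) For every measurable selection $P(t)\in\Gamma(t)$, the system (1.2) with $C$ replaced by $C-\kappa P$ has no conjugate point in $(a,b]$.

The corresponding form of the Riccati inequality is

(R) Some symmetric $C^1$ function $Q$ satisfies $\mathcal R(Q)(t)+P<0$ for all $(t,P)\in\Gamma$.

Legendre's completion of the square shows that (R) implies (J$_1$). When $V$ is $C^2$, (J$_1$) is the strengthened Jacobi condition, and the converse is the result just quoted. In general (R) asks for one $Q$ that serves every selection.

Let $g_1,g_2,\dots$ be independent standard Gaussian variables. Define $\kappa_n$ to be the least number such that

$$\sum_i N(h_i)^2\le\kappa_n\,\mathbf E\,N\Big(\sum_i g_ih_i\Big)^2\tag{1.4}$$

for every seminorm $N$ on $\mathbf R^n$ and every finite family of vectors $h_i$. Thus $\sqrt{\kappa_n}$ is the supremum of the Gaussian cotype 2 constants of the $n$-dimensional real normed spaces.

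THEOREM 1. *Suppose that $V$ is convex in $y$ and that* (J$_\kappa$) *holds with $\kappa=\kappa_n$. Then* (R) *holds. The corresponding function* (1.3) *is a verification function on a restricted tube, and on a tube if* (W)′ *holds.*

No smaller margin will do, even if arbitrary twice differentiable verification functions are admitted.

THEOREM 2. *Let $n\ge2$, $1\le\kappa<\kappa_n$ and $K=\frac12|v|^2$, and let both endpoints be $0$. There is a potential $V$ as in Section 1.1, convex in $y$ and $C^\infty$ for $y\ne0$, such that:*

(i) *the arc $x=0$ is the unique solution of* (P) *and satisfies* (E), (L)′, (W)′ *and* (J$_\kappa$);

(ii) *no verification function, on any restricted tube, is twice differentiable in $y$ at every point $(t,0)$. In particular* (R) *fails.*

*If convexity of $V$ is not required, such a potential exists for every $\kappa\ge1$.*

1.4 *The value of the constant.* Put $m_n=\mathbf E\max_{i\le n}g_i^2$. The maximum norm and the standard basis give $\kappa_n\ge n/m_n$.

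THEOREM 3. *For every $n$,*

$$\frac n{m_n}\le\kappa_n\le\frac{2n-1}{m_n}.$$

*The equality $\kappa_n=n/m_n$ holds for $n=1,2$ and for all sufficiently large $n$. In particular,*

$$\kappa_1=1,\qquad \kappa_2=\frac{2\pi}{\pi+2},\qquad \kappa_n\sim\frac n{2\log n}.$$

So in all large dimensions $\ell_\infty^n$ has the largest Gaussian cotype 2 constant. We do not know whether equality holds in the remaining dimensions.

1.5 *Related work.* A Riccati inequality imposed on all the elements of a generalized Hessian appears as a sufficient condition in Zeidan [14]. Theorems 1 and 2 measure the distance between a hypothesis of that type and the absence of conjugate points. An analogue in stability theory is the dimensional loss incurred by common quadratic Lyapunov functions [2]. Gaussian vectors were used to estimate the loss in a matrix inequality by Ben-Tal and Nemirovski [3], and averaging over the orthogonal group was used in [7] to prove their constant sharp. We borrow both devices.

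The order $n/\log n$ for the maximum norm is classical (see [6][13]), but we have not found the exact extremal statement in the literature. The closest result known to us is that of Schechtman and Schmuckenschläger [12]: among symmetric bodies in John's position, the cube has the largest Gaussian measure at every scale. This settles the case $M=I$ of the problem in Section 2, and the difficulty is to pass to general $M$. For that we use the entropy method of Lehec [9], in the martingale form of Eldan and Mikulincer [5]; see [10] for related Brascamp–Lieb inequalities with even data. The case $n=2$ adapts a construction of Renner [11] for quantum measurements. The truncated weights in our general upper bound were suggested by the threshold construction in [1].

**2. An associated extremal problem.** Write $g=(g_1,\dots,g_n)$. For a finite family $z=(z_i)$ in $\mathbf R^n$, put

$$N_z(h)=\max_i|\langle z_i,h\rangle|,\qquad \Phi(z)=\mathbf E\,N_z(g)^2.$$

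A *configuration* is such a family together with weights $\alpha_i>0$ satisfying

$$\sum\alpha_i=n,\qquad \operatorname{tr}M=n,\qquad\text{where }M:=\Big(\sum\alpha_iz_iz_i^*\Big)^{1/2}.$$

Let $\xi_i=M^{-1}z_i$, the inverse being taken on the span of the $z_i$, and let $h_i=\sqrt{\alpha_i}\,\xi_i$. Then $\sum h_ih_i^*$ is the orthogonal projection onto that span. Moreover,

$$\sum\alpha_i\langle z_i,\xi_i\rangle=n,\qquad \sum\langle z_i,h_i\rangle^2\ge n,\tag{2.1}$$

the second relation following from the first by the Cauchy–Schwarz inequality. Consequently, for symmetric $S$,

$$S\ge z_iz_i^*\ \text{ for all }i\quad\Longrightarrow\quad\operatorname{tr}S\ge\sum\langle Sh_i,h_i\rangle\ge n.\tag{2.2}$$

We also note that

$$\Phi(z)\ge\max|z_i|^2\ge n^{-1}\operatorname{tr}M^2\ge1.\tag{2.3}$$

The next proposition is a form of the standard duality for 2-summing norms [13]. We include its short proof.

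PROPOSITION 4. *For $\kappa>0$ the following are equivalent.*

(a) $\kappa\ge\kappa_n$.

(b) *Every configuration satisfies $\Phi(z)\ge n/\kappa$.*

(c) *For every seminorm $N$, matrix $X\ge0$ and $\epsilon>0$, there is a symmetric $S$ with*

$$N(h)^2<\langle Sh,h\rangle\ \ (h\ne0),\qquad\operatorname{tr}(SX)<\kappa\,\mathbf E\,N(X^{1/2}g)^2+\epsilon.$$

*Proof.* To obtain (b) from (a), apply (1.4) to $N_z$ and the vectors $h_i$ above, and use (2.1). To obtain (a) from (c), take $X=\sum h_ih_i^*$ for the given family and observe that $\sum N(h_i)^2\le\operatorname{tr}(SX)$.

Assume (b). In proving (c) we may increase $X$ slightly to make it invertible, and then change variables so that $X=I$. Write $N(h)=\max_{z\in Z}|\langle z,h\rangle|$ with $Z$ compact. For $\eta>0$, let $Y$ maximize $\operatorname{tr}(Y+\eta I)^{1/2}$ over the convex hull of the matrices $nzz^*$, $z\in Z$. Put $D=(Y+\eta I)^{1/2}$. The first-order condition gives

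$$n\langle D^{-1}z,z\rangle\le\operatorname{tr}(D^{-1}Y)<\operatorname{tr}D\qquad(z\in Z).$$

Since $\langle z,h\rangle^2\le\langle D^{-1}z,z\rangle\langle Dh,h\rangle$, the matrix $S=n^{-1}(\operatorname{tr}D)D$ has the first property in (c). By (b) and homogeneity,

$$n^{-1}(\operatorname{tr}Y^{1/2})^2\le\kappa\,\mathbf E\,N(g)^2.$$

As $\operatorname{tr}D\le\operatorname{tr}Y^{1/2}+n\sqrt\eta$, the second property holds for small $\eta$. This completes the proof.

Thus the infimum of $\Phi$ over all configurations is $\phi:=n/\kappa_n$, and $1\le\phi\le m_n$. By Carathéodory's theorem a configuration can be reduced to at most $1+n(n+1)/2$ of its vectors without changing $M$ or increasing $\Phi$. In view of (2.3), the infimum is therefore attained (vectors whose weights vanish in the limit are discarded). We call a minimizer *reduced* if it has at most that many vectors and no two are equal up to sign. The last condition is arranged by merging weights.

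The weights of a minimizer maximize $\operatorname{tr}M$ for the given $z$, since otherwise a rescaling of $z$ would lower $\Phi$. The derivatives $\partial(\operatorname{tr}M)/\partial\alpha_i=\frac12\langle z_i,\xi_i\rangle$ are therefore all equal, and (2.1) gives

$$\langle z_i,\xi_i\rangle=1\quad\text{for all }i.\tag{2.4}$$

**3. The proof of theorems 1 and 2.** Let $\mathcal H$ be the space of absolutely continuous $h:[a,b]\to\mathbf R^n$ with $\dot h\in L^2$ and $h(a)=h(b)=0$. The second variation of the integral of $K$ is

$$J_2(h)=\int_a^b\{\langle B^{-1}(\dot h-Ah),\dot h-Ah\rangle+\langle Ch,h\rangle\}\,dt.$$

We recall Jacobi's criterion (see [8]). For bounded measurable symmetric $P$, the system (1.2) with $C-P$ in place of $C$ has no conjugate point in $(a,b]$ if and only if $J_2(h)-\int\langle Ph,h\rangle\,dt>0$ for all nonzero $h\in\mathcal H$. This form then dominates a positive multiple of $\int|\dot h|^2dt$.

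3.1 *The proof of Theorem 1.* The matrices in $\Gamma$ are positive semidefinite. Hence $J_2$ is itself coercive, and we use it as the square of the norm of $\mathcal H$. Put

$$\psi(t,h)=\max_{P\in\Gamma(t)}\langle Ph,h\rangle,\qquad\theta=\sup\Big\{\kappa_n\int_a^b\psi(t,h(t))\,dt:J_2(h)\le1\Big\}.$$

Weak convergence in $\mathcal H$ implies uniform convergence, so the supremum is attained at some $h$. Apply Jacobi's criterion to $\kappa_nP$, where $P(t)$ is a measurable selection attaining $\psi(t,h(t))$. This gives $\theta<1$.

Let $\mathcal S$ be the convex set of continuous symmetric functions $S$ such that $P<S(t)$ for all $(t,P)\in\Gamma$. We claim that some $S\in\mathcal S$ satisfies

$$\int_a^b\langle Sh,h\rangle\,dt<J_2(h)\qquad(0\ne h\in\mathcal H).\tag{3.1}$$

Suppose not. The left side of (3.1) is the quadratic form of a compact self-adjoint operator $T_S$. In the Banach space of such operators, the convex set $\{T_S:S\in\mathcal S\}$ then misses the open convex set $\mathcal O$ of operators with spectrum in $(-\infty,1)$. By separation there is a nonzero self-adjoint trace class operator $\Xi$ with

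$$\operatorname{tr}(\Xi T)\le\operatorname{tr}(\Xi T_S)\qquad(T\in\mathcal O,\ S\in\mathcal S).$$

Since $\mathcal O$ contains every compact $T\le0$, we have $\Xi\ge0$, and we normalize so that $\operatorname{tr}\Xi=1$. The supremum of the left side over $\mathcal O$ is then $1$. Diagonalizing $\Xi$ produces arcs $h_j\in\mathcal H$ with $\sum J_2(h_j)=1$ such that

$$\int_a^b\operatorname{tr}(S(t)X(t))\,dt\ge1\quad(S\in\mathcal S),\qquad X(t):=\sum_jh_j(t)h_j(t)^*.\tag{3.2}$$

The series converges uniformly, so $X$ is continuous.

The random arc $h=\sum_{j\le l}g_jh_j$ satisfies $\kappa_n\int\psi(t,h)\,dt\le\theta J_2(h)$. Take expectations and let $l\to\infty$ to get

$$\kappa_n\int_a^b\mathbf E\,\psi(t,X(t)^{1/2}g)\,dt\le\theta<1.\tag{3.3}$$

The functions

$$\psi_k(t,h)=\max_{(s,P)\in\Gamma}(1-k|s-t|)_+\langle Ph,h\rangle$$

are continuous, are squares of seminorms in $h$, and decrease to $\psi$ because $\Gamma$ is compact. Fix $k$ so large that the left side of (3.3), with $\psi_k$ in place of $\psi$, is still less than $1$.

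Let $\epsilon>0$. For each $t$, Proposition 4 provides a matrix $S$ with

$$\psi_k(t,h)<\langle Sh,h\rangle\ \ (|h|=1),\qquad\operatorname{tr}(SX(t))<\kappa_n\mathbf E\,\psi_k(t,X(t)^{1/2}g)+\epsilon.$$

Both inequalities persist near $t$ and are preserved by convex combinations in $S$. A partition of unity therefore gives $S(\cdot)\in\mathcal S$ satisfying them for all $t$. For small $\epsilon$ this contradicts (3.2), and the claim is proved.

By (3.1), the system with coefficients $A,B,C-S$ has no conjugate point in $(a,b]$. The result quoted in Section 1.2 yields $Q$ with $\mathcal R(Q)+S<0$, and (R) follows.

It remains to derive (1.1) from (R); this step does not use the convexity of $V$. Given $Q$ as in (R), put $S_0=-\mathcal R(Q)-\delta I$, with $\delta>0$ so small that $P<S_0(t)$ on $\Gamma$. By the definition of $\Gamma$ and compactness, there is a tube in which $V_{yy}(t,y)\le S_0(t)$ wherever the Hessian exists. Hence

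$$F_1:=\tfrac12\langle S_0(t)y,y\rangle-V(t,y)$$

is convex in $y$ there. With $W$ given by (1.3), put

$$F_2:=K-W_t-\langle W_y,v\rangle-\tfrac12\langle S_0(t)y,y\rangle.$$

The Hessian of $F_2$ in $(y,v)$ is continuous. Along $x$ it is the positive definite form

$$(h,k)\mapsto\langle B^{-1}(k-Ah-BQh),k-Ah-BQh\rangle+\delta|h|^2.$$

So $F_1+F_2=L-W_t-\langle W_y,v\rangle$ is convex in $(y,v)$ on a restricted tube. Its gradient vanishes at $(x(t),\dot x(t))$ by (E), and (1.1) follows on that restricted tube.

If (W)′ holds we conclude as in [4]. For $y$ near $x(t)$, the implicit function theorem gives $\zeta$, uniformly near $\dot x(t)$, with $K_v(t,y,\zeta)=W_y(t,y)$. By (W)′, the left side of (1.1) attains its maximum over all $v$ at $v=\zeta$, where (1.1) is already known. Theorem 1 is proved.

3.2 *The proof of Theorem 2.* After rescaling we may take $[a,b]=[0,1]$. The construction depends on parameters $\mu>0$ and $\sigma\in[0,1)$, and on small parameters $\eta,\tau>0$, all to be chosen at the end.

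Fix a minimizing configuration. The average of $N_z(Oh)^2$ over all orthogonal matrices $O$ is $\Phi(z)|h|^2/n=|h|^2/\kappa_n$. Approximating Haar measure, choose orthogonal $O_1,\dots,O_l$ with

$$\frac1l\sum_jN_z(O_jh)^2\le(\kappa_n^{-1}+\eta)|h|^2\quad\text{for all }h.\tag{3.4}$$

Let $Y(s)$ be a $C^\infty$ periodic path in the convex hull of the matrices $z_iz_i^*$ that passes through each of them. Define

$$V_0(y)=\tfrac12\langle Y(\omega\log|y|)y,y\rangle+\tfrac\eta2|y|^2,\qquad V_0(0)=0.$$

For $y\ne0$ its Hessian is $Y(\omega\log|y|)+\eta I+O(\omega)$, uniformly in $y$. Fix $\omega>0$ so small that

$$0\le\langle D^2V_0(y)h,h\rangle\le N_z(h)^2+2\eta|h|^2.$$

Then $V_0$ is convex and has a Lipschitz gradient.

Choose points $\frac12-\tau=t_0<\dots<t_l=\frac12+\tau$, and $C^\infty$ functions $\chi_j\ge0$ supported in $(t_{j-1},t_j)$ with integral $\mu/l$. Set

$$V(t,y)=\sum_j\chi_j(t)\{V_0(O_jy)-\tfrac\sigma2|y|^2\}.$$

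This is convex in $y$ when $\sigma=0$. The arc $x=0$ satisfies (E), (L)′ and (W)′. Both $2V(t,h)$ and $\langle Ph,h\rangle$, for $P\in\Gamma(t)$, are at most

$$\bar\psi(t,h):=\sum_j\chi_j(t)\{N_z(O_jh)^2+(2\eta-\sigma)|h|^2\}.$$

If $h\in\mathcal H$ and $\int|\dot h|^2dt=1$, then $|h(\frac12)|\le\frac12$, and $|h(t)-h(\frac12)|\le\sqrt\tau$ on $[t_0,t_l]$. By (3.4) it follows that, uniformly in such $h$,

$$\int_0^1\bar\psi(t,h(t))\,dt\le\frac\mu4(\kappa_n^{-1}+3\eta-\sigma)_++O(\mu\sqrt\tau).\tag{3.5}$$

When the right side is less than $1/\kappa$, condition (J$_\kappa$) holds and $J(y)>0=J(0)$ for every feasible $y\neq0$. This is (i).

Now suppose that $W$ is a verification function of the kind excluded in (ii). Subtracting $W(t,0)$, we may assume $W(t,0)=0$, so that (1.1) reads

$$W_t+\langle W_y,v\rangle\le\tfrac12|v|^2-V.\tag{3.6}$$

Taking $y=0$ shows that $W_y(t,0)=0$. Put $Q_j=W_{yy}(t_j,0)$, and let $h$ be a unit vector. Integrate (3.6) along the segments from $(0,0)$ to $(t_0,\rho h)$ and from $(t_l,\rho h)$ to $(1,0)$, on which $V=0$. Dividing by $\rho^2$ and letting $\rho\to0$, we find

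$$Q_0\le I/t_0,\qquad -Q_l\le I/t_0.\tag{3.7}$$

Next integrate (3.6) along the constant arc $\rho h$ on $[t_{j-1},t_j]$, and let $\rho\to0$ through values for which $Y(\omega\log\rho)=z_iz_i^*$. The result is

$$\langle(Q_{j-1}-Q_j)h,h\rangle\ge\frac\mu l\{\langle z_i,O_jh\rangle^2-\sigma\}\quad\text{for every }i.$$

By (2.2), $\operatorname{tr}(Q_{j-1}-Q_j)\ge n\mu(1-\sigma)/l$. Summing over $j$ and using (3.7), we obtain

$$\mu(1-\sigma)\le\frac4{1-2\tau}.\tag{3.8}$$

If $\kappa<\kappa_n$, take $\sigma=0$ and $4<\mu<4\kappa_n/\kappa$. For arbitrary $\kappa\geq1$, take $\kappa_n^{-1}<\sigma<1$ and $\mu>4/(1-\sigma)$; this is possible because $\kappa_n\ge n/m_n>1$. In either case, for small $\eta$ and $\tau$, the right side of (3.5) is less than $1/\kappa$ and (3.8) is false. Theorem 2 is proved.

**4. Two Gaussian estimates.** For $s,q>0$ put

$$G(s)=-\log\Pr(g_1^2\le s),\qquad m(q)=\int_0^\infty(1-e^{-qG(s)})\,ds,$$

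so that $m(n)=m_n$. Polar coordinates give

$$\Pr(g_1^2>s)=\frac2\pi\int_0^{\pi/2}e^{-s/(2\cos^2\vartheta)}\,d\vartheta.$$

Hence $G(s)=\sum_{k\ge1}\Pr(g_1^2>s)^k/k$ is a positive mixture of exponentials $e^{-rs}$ with $r\ge\frac12$. It follows that $G$ is decreasing and log-convex, so that $\sqrt G$ is convex, and that $G(s+u)\le e^{-u/2}G(s)$ for $u\ge0$. Taking $u=2\log(n/q)$, we deduce

$$m_n\le m(q)+2\log(n/q)\qquad(0<q\le n).\tag{4.1}$$

In particular $m_n\le1+2\log n$. It is classical that $m_n\sim2\log n$.

The first estimate resembles the Brascamp–Lieb inequality, but its hypothesis involves only the squares of the correlations.

PROPOSITION 5. *Let $w_i$ be finitely many unit vectors, and let $q_i\ge0$ satisfy*

$$\sum q_i\langle Sw_i,w_i\rangle^2\le\operatorname{tr}S^2\quad\text{for all symmetric }S.\tag{4.2}$$

*Then, for all $s_i>0$,*

$$-\log\Pr\big(\langle w_i,g\rangle^2\le s_i\text{ for all }i\big)\ge\sum q_iG(s_i).$$

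*Proof.* Write $\operatorname{Ent}(X)$ for the relative entropy of the law of $X$ with respect to the standard Gaussian measure of the same dimension. We use two facts due to Föllmer (see [9]). First, if $\beta$ is a Brownian motion in some filtration and $u$ is progressively measurable, then

$$\operatorname{Ent}\Big(\beta_1+\int_0^1u_t\,dt\Big)\le\frac12\mathbf E\int_0^1|u_t|^2dt.\tag{4.3}$$

Second, let $U$ be smooth and convex with bounded Hessian, and put $\varphi_t(y)=\log\mathbf E\,e^{-U(y+\sqrt{1-t}\,g)}$. Solve

$$dX_t=d\beta_t+u_t\,dt,\qquad u_t=\nabla\varphi_t(X_t),\qquad X_0=0.$$

Then $X_1$ has density proportional to $e^{-U}$ with respect to Gaussian measure, and equality holds in (4.3).

Suppose that $U$ is also even, and put $H_t=-D^2\varphi_t(X_t)$. Prékopa's theorem gives $H_t\ge0$, and differentiation under the expectation bounds $H_t$ above by $(\sup\|D^2U\|)I$. We also have $(1-t)H_t<I$, because $\varphi_t(y)+|y|^2/(2(1-t))$ is the logarithm of the Laplace transform of a positive density. Evenness gives $u_0=0$, and Itô's formula gives $du_t=-H_t\,d\beta_t$. Hence

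$$X_1=\int_0^1(I-(1-t)H_t)\,d\beta_t,\qquad\operatorname{Ent}(X_1)=\frac12\mathbf E\int_0^1(1-t)\operatorname{tr}H_t^2\,dt.$$

For a unit vector $w$, define $k_t$ by $|w-(1-t)H_tw|=1-(1-t)k_t$. The bounds on $H_t$ imply $0\le k_t\le\langle H_tw,w\rangle$. By Lévy's characterization there is a scalar Brownian motion $\tilde\beta$, in the same filtration, with

$$\langle w,X_1\rangle=\int_0^1(1-(1-t)k_t)\,d\tilde\beta_t=\tilde\beta_1-\int_0^1\Big(\int_0^tk_s\,d\tilde\beta_s\Big)dt.$$

By (4.3),

$$\operatorname{Ent}(\langle w,X_1\rangle)\le\frac12\mathbf E\int_0^1(1-t)\langle H_tw,w\rangle^2dt.$$

Together with (4.2) this yields

$$\sum q_i\operatorname{Ent}(\langle w_i,X_1\rangle)\le\operatorname{Ent}(X_1).\tag{4.4}$$

Let $\Omega=\{y:\langle w_i,y\rangle^2\le s_i\text{ for all }i\}$. Take $U(y)=l\sum U_i(\langle w_i,y\rangle)$, where $U_i\ge0$ is smooth, even and convex, has bounded second derivative, and vanishes exactly on $[-\sqrt{s_i},\sqrt{s_i}]$. The right side of (4.4) is then at most $-\log\Pr(g\in\Omega)$. As $l\to\infty$, the law of $X_1$ tends to that of $g$ conditioned on $\Omega$. The marginal of this limit along $w_i$ is supported in $[-\sqrt{s_i},\sqrt{s_i}]$, so its relative entropy is at least $G(s_i)$. Lower semicontinuity of the entropy completes the proof.

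COROLLARY. *If $\alpha_i>0$, $\sum\alpha_i=n$ and $Y=\sum\alpha_iz_iz_i^*\ne0$, then*

$$\Phi(z)\ge\frac{\operatorname{tr}Y}n\;m\!\left(\frac{(\operatorname{tr}Y)^2}{\operatorname{tr}Y^2}\right).$$

*Proof.* Discard any zero vectors, so that now $\sum\alpha_i\le n$. Put

$$w_i=z_i/|z_i|,\qquad\omega_i=\alpha_i|z_i|^2,\qquad d_i=\sum_j\omega_j\langle w_i,w_j\rangle^2,\qquad q_i=\omega_i/d_i.$$

Then $\sum\omega_i=\operatorname{tr}Y$ and $\sum\omega_id_i=\operatorname{tr}Y^2$. To check (4.2), let $\sigma_i=\langle Sw_i,w_i\rangle$ and $T=\sum q_i\sigma_iw_iw_i^*$. The inequality $2uv\le u^2+v^2$ gives

$$\operatorname{tr}T^2=\sum_{i,j}\omega_i\omega_j\langle w_i,w_j\rangle^2\frac{\sigma_i}{d_i}\frac{\sigma_j}{d_j}\le\sum q_i\sigma_i^2=\operatorname{tr}(TS).$$

Since $(\operatorname{tr}TS)^2\le\operatorname{tr}T^2\operatorname{tr}S^2$, (4.2) follows.

Now apply in turn the proposition, the Cauchy–Schwarz inequality, and Jensen's inequality for the decreasing convex function $\sqrt G$:

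$$\begin{aligned}-\log\Pr(N_z(g)^2\le s)&\ge\sum\frac{\omega_i}{d_i}G(s/|z_i|^2)\\&\ge\frac1{\operatorname{tr}Y^2}\Big(\sum\omega_i\sqrt{G(s/|z_i|^2)}\Big)^2\ge\frac{(\operatorname{tr}Y)^2}{\operatorname{tr}Y^2}\,G\Big(\frac{ns}{\operatorname{tr}Y}\Big).\end{aligned}$$

Integrating $\Pr(N_z(g)^2>s)$ over $s$ proves the corollary.

The corollary is inefficient when $Y$ has a few large eigenvalues. The second estimate limits their size at a minimizer.

PROPOSITION 6. *For all large $n$, the largest eigenvalue $\lambda$ of the matrix $M$ of a reduced minimizer satisfies $\lambda\le25\sqrt{\log n}$.*

*Proof.* Let $z'$ be any family with the same weights, and define $M'$ accordingly. Then $\operatorname{tr}M'$ is the trace norm of the matrix with columns $\sqrt{\alpha_i}z_i'$, while the matrix with columns $h_i$ has operator norm $1$. Hence

$$\Phi(z')\ge\phi\Big(\frac{\operatorname{tr}M'}n\Big)^2\ge\phi\Big(\frac1n\sum\alpha_i\langle z_i',\xi_i\rangle\Big)^2,$$

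with equality at $z'=z$. Let $\Omega_i$ be the event that $N_z(g)=|\langle z_i,g\rangle|$. Ties have probability zero, so we may differentiate at $z$:

$$\mathbf E[1_{\Omega_i}\langle z_i,g\rangle g]=\frac\phi n\alpha_i\xi_i.$$

By (2.4) this implies $\mathbf E[1_{\Omega_i}\langle z_i,g\rangle^2]=\phi\alpha_i/n$. The function $F=\frac12N_z^2$ has gradient $\langle z_i,g\rangle z_i$ almost everywhere on $\Omega_i$. Summing over $i$, we obtain for every unit vector $e$

$$\mathbf E[\langle e,g\rangle\,\partial_eF(g)]=\frac\phi n\langle Me,e\rangle,\qquad\mathbf E[(\partial_eF(g))^2]=\frac\phi n\langle M^2e,e\rangle.\tag{4.5}$$

We first show that $|z_i|\le2$ for all $i$ when $n$ is large. Put $r=|z_i|$ and $e=z_i/r$. Write $g=g'+\zeta e$ with $g'\perp e$, and let $\Psi(s)=\mathbf E\,F(g'+se)$. This function is even and convex, with $\Psi(s)\ge r^2s^2/2$ and $\Psi(0)\le\mathbf E\,\Psi(\zeta)=\phi/2$. By (4.5),

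$$\frac{\phi\lambda}n\ge\mathbf E[\zeta\Psi'(\zeta)]\ge\mathbf E[\Psi(\zeta)-\Psi(0)]\ge\frac12\mathbf E(r^2\zeta^2-\phi)_+.$$

We have $\phi\le1+2\log n$, and $\lambda^2\le n\phi$ by (2.3). The left side is thus at most $n^{-1/2+o(1)}$. If $r>2$, the right side is at least

$$\tfrac12\Pr(4\zeta^2>2+2\log n)=n^{-1/4+o(1)},$$

which is impossible for large $n$.

Next, every even convex function $f$ with Lipschitz constant $\ell$ satisfies

$$\mathbf E[(\partial_ef(g))^2]\le2\ell\,\mathbf E[\langle e,g\rangle\,\partial_ef(g)].\tag{4.6}$$

To see this, put $f_t(y)=\mathbf E\,f(y+\sqrt{1-t}\,g)$. Convexity and Gaussian integration by parts give $0\le D^2f_t\le\ell(1-t)^{-1/2}I$. For a Brownian motion $\beta$, the martingale $\partial_ef_t(\beta_t)$ starts at $0$. So the left side of (4.6) equals

$$\int_0^1\mathbf E|D^2f_t(\beta_t)e|^2dt\le\ell\int_0^1(1-t)^{-1/2}\,\mathbf E\,\partial_e^2f_t(\beta_t)\,dt.$$

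The last expectation equals $\partial_e^2f_0(0)=\mathbf E[\langle e,g\rangle\partial_ef(g)]$ for every $t<1$, and (4.6) follows.

Finally, let $e$ be a unit eigenvector of $M$ for $\lambda$, and take

$$s=6\sqrt{\log n},\qquad f=F-\tfrac12(N_z-s)_+^2.$$

This $f$ is an increasing convex function of $N_z$. It has Lipschitz constant at most $2s$, and it agrees with $F$ where $N_z\le s$. Since $F-f$ is convex, $\mathbf E[\langle e,g\rangle\partial_e(F-f)(g)]\ge0$. Thus (4.5) and (4.6) give

$$\frac\phi n\lambda^2\le4s\frac\phi n\lambda+4\,\mathbf E[N_z(g)^21_{\{N_z(g)>s\}}].$$

There are at most $n^2$ vectors $z_i$, each of length at most $2$. The last expectation is therefore at most

$$4n^2\,\mathbf E[g_1^21_{\{|g_1|>3\sqrt{\log n}\}}]=o(1/n).$$

As $\phi\ge1$, we get $\lambda^2\le24\sqrt{\log n}\,\lambda+o(1)$. This completes the proof.

**5. The proof of theorem 3.** Fix a reduced minimizer, so that $\Phi(z)=\phi=n/\kappa_n$. We already know that $\phi\le m_n$, and only lower bounds are needed.

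5.1 *Large dimensions.* Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $M$. Their mean is $1$ and their maximum is $\lambda\ge1$. Put

$$d_j=\min\{\lambda_j,\,1+2\sqrt\lambda\},\qquad s_k=\frac1n\sum d_j^k,\qquad\Delta=\frac1n\sum(d_j-1)^2.$$

Whenever $d_j<\lambda_j$ we have $2(\lambda_j-d_j)\le2\lambda=\frac12(d_j-1)^2$. Therefore

$$s_2-1=\Delta-\frac2n\sum(\lambda_j-d_j)\ge\frac\Delta2\ge0.$$

Since $d_j+1\le4\sqrt\lambda$, we also have

$$s_4-s_2^2\le\frac1n\sum(d_j^2-1)^2\le16\lambda\Delta\le32\lambda(s_2-1).\tag{5.1}$$

Choose a matrix $T$ commuting with $M$, with $0\le T\le I$, such that $TM$ has eigenvalues $d_j$. The vector $g$ has the law of $Tg$ plus an independent centered Gaussian vector, so Jensen's inequality gives $\phi\ge\mathbf E\,N_z(Tg)^2$. Apply the Corollary to the vectors $Tz_i$, for which $Y=(TM)^2$, and then use (4.1) and (5.1):

$$\begin{aligned}\phi&\ge s_2\,m(ns_2^2/s_4)\ge s_2m_n-2s_2\log(s_4/s_2^2)\\&\ge s_2m_n-2(s_4-s_2^2)\ge m_n+(m_n-64\lambda)(s_2-1).\end{aligned}$$

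By Proposition 6, $64\lambda\le m_n$ for large $n$. Hence $\phi=m_n$ for all such $n$.

5.2 *Arbitrary dimension.* Let $f(u)=(|u|-s)_+$, and write $f_1=\mathbf E\,f(g_1)$ and $f_2=\mathbf E\,f(g_1)^2$. By continuity we can choose $s\ge0$ so that $s=(n-1)f_1$. Then

$$\theta:=\mathbf E[|g_1|f(g_1)]=f_2+(n-1)f_1^2.$$

From $\max|g_i|\le s+(\sum f(g_i)^2)^{1/2}$ we get

$$\sqrt{m_n}\le(n-1)f_1+\sqrt{nf_2}\le\sqrt{(2n-1)\theta}.\tag{5.2}$$

Put $w_i=\xi_i/|\xi_i|$ and $\Theta=\sum\alpha_i|\xi_i|f(\langle w_i,g\rangle)$. Since $N_z(g)\ge\langle z_i,g\rangle\operatorname{sgn}\langle w_i,g\rangle$,

$$\mathbf E[N_z(g)\Theta]\ge\theta\sum\alpha_i\langle z_i,\xi_i\rangle=n\theta.$$

As $f$ is even, its Hermite expansion shows that the covariance of $f(\langle w_i,g\rangle)$ and $f(\langle w_j,g\rangle)$ is at most $\langle w_i,w_j\rangle^2(f_2-f_1^2)$. From $\sum\alpha_j\xi_j\xi_j^*\le I$ we have $\sum\alpha_i|\xi_i|\le n$ and

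$$\sum_{i,j}\alpha_i\alpha_j|\xi_i||\xi_j|\langle w_i,w_j\rangle^2\le\sum_{i,j}\alpha_i\alpha_j\langle w_i,\xi_j\rangle^2\le n.$$

Thus $\mathbf E\,\Theta^2\le n^2f_1^2+n(f_2-f_1^2)=n\theta$. The Cauchy–Schwarz inequality now gives $\phi\ge n\theta$, and (5.2) yields $\kappa_n\le(2n-1)/m_n$. In particular $\kappa_1=1$.

5.3 *The plane.* Here $m_2=1+2/\pi$. If $M$ were singular, (2.3) would give $\phi\ge2>m_2$. So $\sum h_ih_i^*=I$. Write

$$h_ih_i^*=\frac12\begin{pmatrix}q_i+u_i&v_i\\v_i&q_i-u_i\end{pmatrix},\qquad q_i=|h_i|^2=\sqrt{u_i^2+v_i^2},$$

so that $\sum q_i=2$ and $\sum u_i=\sum v_i=0$. Rotating the axes through $\pi/4$ interchanges $\sum|u_i|$ and $\sum|v_i|$. By continuity we may choose axes in which these sums are equal.

Following the idea of [11], divide the plane into four double sectors of opening $\pi/4$, centered on the lines at angles $0,\pi/4,\pi/2,3\pi/4$. Let $\vartheta_i$ be the function taking on these sectors the values

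$$k_i+\sqrt2\,u_i^+,\qquad k_i+\sqrt2\,v_i^+,\qquad k_i+\sqrt2\,u_i^-,\qquad k_i+\sqrt2\,v_i^-,$$

where $u^\pm=\max\{\pm u,0\}$ and

$$k_i=\frac{q_i}2-\frac{\sqrt2}4(|u_i|+|v_i|)\ge0.$$

Our choice of axes gives $\sum\vartheta_i=1$. The integral of $gg^*$ over the first sector is $\frac14I+\frac{\sqrt2}{2\pi}\operatorname{diag}(1,-1)$, and the other three are obtained by rotation. Hence

$$\mathbf E[\vartheta_i(g)gg^*]=\Big(\frac12-\frac1\pi\Big)q_iI+\frac2\pi h_ih_i^*\ge\Big(\frac12+\frac1\pi\Big)h_ih_i^*.$$

By (2.1),

$$\phi\ge\sum\mathbf E[\vartheta_i(g)\langle z_i,g\rangle^2]\ge\Big(\frac12+\frac1\pi\Big)\sum\langle z_i,h_i\rangle^2\ge m_2.$$

Theorem 3 is proved.

*Remarks.* The passage from (J$_{\kappa_n}$) to (R) applies to any compact set $\Gamma$ of pairs $(t,P)$ with $P\ge0$ and with nonempty sections. For $K=\frac12|v|^2$ and $V$ convex in $y$, one may take the closure of the set of all pairs $(t,V_{yy}(t,y))$. If (J$_{\kappa_n}$) holds for this larger set, the functions $F_1$ and $F_2$ of Section 3.1 are convex everywhere. A single $Q$ in (1.3) then verifies that every extremal is a global minimum for its endpoints.

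The dimension from which Section 5.1 applies is very large, and we have not tried to optimize it. We expect that $\kappa_n=n/m_n$ for every $n$. Theorems 1 and 2 identify the best margin as $\kappa_n$ independently of this question.
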